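# Inverting the Matrix Moments of the Real, Doubly Correlated Algebraic Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly correlated algebraic Wishart model depends on two positive definite input matrices which must be inferred from data. The first matrix moments serve this purpose, but they diverge for sufficiently heavy tails. We ask whether matrix moments of real order $\nu>0$ can take their place, and how strongly errors are then amplified. For known tail exponent $\tau$ and $0<\nu<\tau/2$, we prove that any two positive definite matrices of equal trace are the row and column moments of exactly one distribution in the model. Stability has a sharp threshold. With at least two rows and columns, the amplification of relative eigenvalue errors is bounded over all input matrices if and only if $\nu\ge1/2$. At fixed $\tau$, it is also bounded over all dimensions if and only if $\nu>1/2$. In that case the inversion is globally Lipschitz in a Hellinger distance, with a constant depending only on $\nu$ and $\tau$. In the Gaussian model, $\nu=1$ is the only positive order with dimension-independent stability.

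*Keywords*: random matrix theory, matrix moments, algebraic heavy tails, inverse problems

## 1. Introduction

Measured time series are usually correlated both with each other and in time. The doubly correlated version of the Wishart model [1] describes this with two input matrices, $\Sigma$ for the rows of the data matrix and $\Xi$ for its columns. Heavy tails are accommodated by replacing the Gaussian with an inverse power of a determinant. Such distributions appear in random matrix theory [2, 3, 4] and, as matrix-variate $t$ distributions, in statistics [5, 6]. Guhr and Schell [4] calculated their first two matrix moments in order to fix the parameters from data. Higher integer moments are accessible with the orthogonal Weingarten calculus [7, 8].

For a tail exponent $\tau\le2$, however, no positive integer matrix moment exists. Fractional moments are the customary substitute for scalar signals [9]. Here, we take up the resulting inverse problem. Do the matrix moments of a real order $\nu$ determine $\Sigma$ and $\Xi$, which matrices occur as moments, and for which orders is the inversion stable? At first order the equations decouple. At other orders they are nonlinear and couple the spectra of both input matrices.

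The closest results known to us concern a single column and a single input matrix. Dürre, Tyler and Vogel [10] showed that the spatial sign covariance matrix, formally of order zero, determines the shape matrix and contracts its eigenvalue ratios. Raymaekers and Rousseeuw [11] studied the eigenstructure for other radial weights. Prescribing row and column data simultaneously is the subject of matrix and operator scaling [12, 13], where the functional is quadratic in the scaled matrices. From that field we borrow convexity in logarithmic variables, and the idea that a spectral gap governs stability [14, 15]. Convexity is also used for maximum likelihood estimation with heavy tails [16, 17]. We are not aware of work on the two-sided moment problem for $\nu\ne1$.

For known $\tau$, we show that the problem is uniquely solvable at every positive order with finite moments. Our main result concerns stability, uniformly in the input matrices, for at least two rows and columns. In fixed dimensions it holds exactly for $\nu\ge1/2$. Independently of the dimensions, it holds exactly for $\nu>1/2$ in the algebraic model with fixed $\tau$, but only for $\nu=1$ in the Gaussian model. The proofs need no explicit formula for the fractional moments. They combine an inequality for Schatten norms with a rank-one component that the determinant produces.

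In Sec. 2, we introduce the models and two measures of stability. We solve the inverse problem in Sec. 3 and determine its stability in Sec. 4. Section 5 contains our conclusions. Estimates for the underlying random matrices are derived in the Appendix.

## 2. Determinantal Distribution, Matrix Moments and Measures of Stability

We collect properties of the models in Sec. 2.1 and formulate the problem in Sec. 2.2.

### 2.1 Determinantal Distribution

Let $X$ be a real $K\times N$ matrix with $K,N\ge2$, and put $r=\min(K,N)$. A dagger denotes the transpose. For positive definite $\Sigma$ and $\Xi$, the algebraic model has the density

$$
w(X|\Sigma,\Xi)\propto{\det}^{-L}\left(1_N+\Xi^{-1}X^\dagger\Sigma^{-1}X\right),\qquad \tau=2L-K-N+1>0 . \tag{1}
$$

The additional parameter $M$ of Ref. [4] merely rescales $\Sigma$ and is set to one. We write $X=\Sigma^{1/2}Y\Xi^{1/2}$, where the law of $Y=Y_\tau$ is invariant under orthogonal transformations from both sides. In the Gaussian model, $Y$ has independent standard normal elements instead.

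Let $S_\tau$ be a standard $N\times N$ Wishart matrix with $\tau+N-1$ degrees of freedom. By the Ingham–Siegel representation of the determinant [4, 5], we have $Y_\tau=GS_\tau^{-1/2}$ in law, with an independent standard Gaussian matrix $G$. Every element of $Y_\tau$ is thus a standard normal variable divided by an independent $\chi_\tau$ variable. When the dimensions vary, we keep $\tau$, and hence this law, fixed [6].

Two further properties are derived in the Appendix. First, we may split

$$
Y_\tau=Y_{\tau+1}+\frac{g\xi^\dagger}{\chi}\qquad\text{in law}. \tag{2}
$$

The vector $g$ is standard Gaussian and independent of $\xi$, whose components are distributed like the elements of $Y_{\tau+1}$. The scalar $\chi$ has the $\chi_\tau$ distribution and is independent of $(Y_{\tau+1},g,\xi)$.

Second, let $\|\cdot\|_q$ denote Schatten norms, $\|\cdot\|$ the operator norm, and $\rho=\|Y\|_2/\sqrt{KN}$. In both models, the average at fixed singular values of $Y$ obeys

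$$
c_q\,\rho^q\le\big\langle|Y_{kn}|^q\,\big|\,\text{singular values}\big\rangle\le C_q\,\rho^q,\qquad q>-1, \tag{3}
$$

with positive constants depending only on $q$.

### 2.2 Matrix Moments and Measures of Stability

The row and column moments of order $\nu>0$ are

$$
A=\big\langle(XX^\dagger)^\nu\big\rangle,\qquad B=\big\langle(X^\dagger X)^\nu\big\rangle,\qquad F=\operatorname{tr}A=\operatorname{tr}B=\big\langle\|X\|_p^p\big\rangle , \tag{4}
$$

where $p=2\nu$. By Eq. (3), they are finite exactly for $\nu<\tau/2$ in the algebraic model, and always in the Gaussian one. We assume finiteness throughout. The letters $c,C$ denote positive constants depending only on $\nu$ and $\tau$, unless we say otherwise. In particular, $\langle\rho^p\rangle\le C$. We abbreviate $\alpha=\min(1,\nu)$ and $\omega=\max(1,\nu)$.

In our notation, the results of Ref. [4] give $A=\Sigma\operatorname{tr}\Xi/(\tau-2)$ for $\nu=1$ and

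$$
F=\frac{\tau\operatorname{tr}\Sigma^2\operatorname{tr}\Xi^2+(\tau-2)\left(\operatorname{tr}\Sigma^2\operatorname{tr}^2\Xi+\operatorname{tr}^2\Sigma\operatorname{tr}\Xi^2\right)+\operatorname{tr}^2\Sigma\operatorname{tr}^2\Xi}{(\tau-1)(\tau-2)(\tau-4)} \tag{5}
$$

for $\nu=2$.

An orthogonal conjugation of $\Sigma$ conjugates $A$ and leaves $B$ unchanged, and correspondingly for $\Xi$. Applied to sign changes, this shows that diagonal input matrices with entries $\sigma_k,\theta_n$ have diagonal moments with entries $a_k,b_n>0$. We introduce the vectors $h=(\log\sigma,\log\theta)$ and $m=(a,b)$, and the logarithmic Jacobian

$$
J=\frac{\partial\log m}{\partial h}.
$$

It acts on vectors $z=(x,y)\in\mathbb R^K\times\mathbb R^N$. We will see that it is self-adjoint for the norm $\|z\|_m^2=\sum_ka_kx_k^2+\sum_nb_ny_n^2$, with eigenvalues in $[0,2\omega]$.

By homogeneity, the vectors $z_\pm=(1,\dots,1,\pm1,\dots,\pm1)$ satisfy $Jz_+=pz_+$ and $Jz_-=0$. The latter reflects the rescaling $(\Sigma,\Xi)\to(t\Sigma,\Xi/t)$, which does not change the distribution. Let $\gamma(\Sigma,\Xi)$ be the smallest eigenvalue of $J$ on the orthogonal complement of $z_-$. The inversion amplifies infinitesimal relative errors in the eigenvalues by factors of up to $1/\gamma$. Our first measure of stability is

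$$
\gamma_{KN}=\inf_{\Sigma,\Xi}\gamma(\Sigma,\Xi). \tag{6}
$$

The second measure covers finite errors, including those in the eigenvectors. With $\hat\Sigma=\Sigma/\operatorname{tr}\Sigma$ and so on, we use the Hellinger distance

$$
\operatorname{dist}^2\big((\Sigma,\Xi),(\Sigma',\Xi')\big)=\|\hat\Sigma^{1/2}-\hat\Sigma'^{1/2}\|_2^2+\|\hat\Xi^{1/2}-\hat\Xi'^{1/2}\|_2^2 .
$$

We define $\kappa_{KN}\in(0,\infty]$ as the smallest constant such that, for all input matrices,

$$
\operatorname{dist}\big((\Sigma,\Xi),(\Sigma',\Xi')\big)\le\kappa_{KN}\operatorname{dist}\big((A,B),(A',B')\big). \tag{7}
$$

## 3. Existence and Uniqueness of the Input Matrices

We calculate the derivatives of the moments in Sec. 3.1 and use them to solve the inverse problem in Sec. 3.2. Everything in this section applies to both models.

### 3.1 Derivatives of the Moments

We make $X$ square by appending zero rows or columns and write $X=\sum_is_iu_iv_i^\dagger$ with $s_1\ge s_2\ge\dots\ge0$. Define

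$$
\Lambda_{ij}=\frac{s_i^p-s_j^p}{s_i^2-s_j^2},
$$

with the value $\nu s_i^{p-2}$ if $s_i=s_j>0$, and zero if both vanish. Outside the last case,

$$
\alpha\le\frac{\Lambda_{ij}}{\max(s_i,s_j)^{p-2}}\le\omega,\qquad \alpha\le\Lambda_{ij}\frac{s_i^2+s_j^2}{s_i^p+s_j^p}\le\omega . \tag{8}
$$

Indeed, the two ratios have the forms $(1-t^\nu)/(1-t)$ with $0\le t\le1$ and $\tanh(\nu t)/\tanh t$ with $t\ge0$. Both lie between $1$ and $\nu$.

Varying the input matrices preserves the rank of $W=XX^\dagger$. Thus the Daleckii–Krein formula [18] applies: in the basis $u_i$, the derivative of $W^\nu$ has the elements $\Lambda_{ij}\dot W_{ij}$. Every such variation has the form $\dot X=P'X+XQ'$, so $|\dot W_{ij}|$ is bounded by a multiple of $s_i^2+s_j^2$. By Eq. (8), the derivative of $W^\nu$ is locally uniformly bounded by a multiple of $\|Y\|^p$. Dominated convergence shows that $A$, and likewise $B$, is continuously differentiable in $(\Sigma,\Xi)$.

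Now take diagonal input matrices and put $P=\operatorname{diag}x$, $Q=\operatorname{diag}y$, padded with zeros. The shift $h\to h+tz$ replaces $X$ by $e^{tP/2}Xe^{tQ/2}$. The function $\phi(t)=\|e^{tP/2}Xe^{tQ/2}\|_p^p/\nu$ has the derivative

$$
\phi'(0)=\operatorname{tr}P(XX^\dagger)^\nu+\operatorname{tr}Q(X^\dagger X)^\nu .
$$

Hence $m$ is the gradient of $f(h)=F/\nu$. We write $P_{ij}=u_i^\dagger Pu_j$ and $Q_{ij}=v_i^\dagger Qv_j$, and introduce

$$
\Delta=PX+XQ,\qquad \Delta_{ij}=u_i^\dagger\Delta v_j=s_jP_{ij}+s_iQ_{ij}.
$$

Inserting $\dot W_{ij}=\tfrac12(s_i^2+s_j^2)P_{ij}+s_is_jQ_{ij}$ and its counterpart for $X^\dagger X$, we find at $t=0$

$$
\phi''=\sum_{i,j}\Lambda_{ij}\Delta_{ij}^2=\frac14\sum_{i,j}\Lambda_{ij}\Big((s_i+s_j)^2(P_{ij}+Q_{ij})^2+(s_i-s_j)^2(P_{ij}-Q_{ij})^2\Big). \tag{9}
$$

The Hessian form of $f$ is $H(z)=\langle\phi''\rangle\ge0$. It vanishes only if $\Delta=0$ almost surely, that is, if $x_k+y_n=0$ for all $k,n$. Thus $f$ is strictly convex modulo $z_-$. Moreover, $J=(\operatorname{diag}m)^{-1}\nabla^2f$ is self-adjoint, and

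$$
\gamma(\Sigma,\Xi)=\min_{z\notin\mathbb Rz_-}\frac{H(z)}{\min_t\|z-tz_-\|_m^2}. \tag{10}
$$

For $Q=0$, Eqs. (8) and (9) give

$$
\alpha\sum_ka_kx_k^2\le H(x,0)\le\omega\sum_ka_kx_k^2 , \tag{11}
$$

and similarly for $P=0$. In particular, $H(z)\le2\omega\|z\|_m^2$.

### 3.2 Eigenvalue Ratios and Final Result

The bounds (11) say that $f$ is convex in the variables $\sigma_k^\alpha$ and concave in the variables $\sigma_k^\omega$. For $\nu\ge1/2$, these are also instances of trace inequalities by Epstein and by Carlen and Lieb [19].

The partial derivatives of a symmetric convex function are ordered like its arguments, and those of a symmetric concave function in the opposite way. Here they are proportional to $a_k/\sigma_k^\alpha$ and $a_k/\sigma_k^\omega$. Consequently,

$$
\left(\frac{\sigma_k}{\sigma_l}\right)^{\alpha}\le\frac{a_k}{a_l}\le\left(\frac{\sigma_k}{\sigma_l}\right)^{\omega}\qquad\text{for }\sigma_k\ge\sigma_l , \tag{12}
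$$

and the same holds for $\theta$ and $b$. Hence $\Sigma$ and $A$ have the same eigenspaces, as do $\Xi$ and $B$. If the prescribed moments are diagonal, every solution is therefore diagonal. It is then a critical point of $f(h)-m\cdot h$, where $m$ now denotes the prescribed eigenvalues.

If $\operatorname{tr}A=\operatorname{tr}B$, this function is constant along $z_-$. We fix $\max_n\theta_n=1$ and put $\mu=\max_k\log\sigma_k$. Since $\|X\|_p\ge|X_{kn}|$, we have $f\ge ce^{\nu\mu}$, and so

$$
f(h)-m\cdot h\ge ce^{\nu\mu}-\mu\operatorname{tr}A+\sum_ka_k(\mu-\log\sigma_k)-\sum_nb_n\log\theta_n .
$$

The right hand side has compact sublevel sets. A minimum exists, and by strict convexity it is the only critical point modulo $z_-$.

It remains to invert the differential at a diagonal point. On diagonal variations it is $\nabla^2f$, whose kernel is spanned by $z_-$. For $\sigma_k>\sigma_l$, a variation of $\Sigma_{kl}=\Sigma_{lk}$ is an infinitesimal rotation. It changes only $A_{kl}=A_{lk}$, with the factor

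$$
\frac{a_k-a_l}{\sigma_k-\sigma_l}\ge\alpha\frac{a_k}{\sigma_k}>0, \tag{13}
$$

by Eq. (12) and $1-t^\alpha\ge\alpha(1-t)$ on $[0,1]$. By continuity, this form and this bound persist at coinciding eigenvalues. The same applies to $\Xi$. The inverse function theorem completes the proof of our first result.

**Theorem 1.** *Let $0<\nu<\tau/2$ in the algebraic model with given $\tau$, or $\nu>0$ in the Gaussian model. Any two positive definite matrices $A,B$ of sizes $K,N$ and of equal trace are the moments (4) of a pair $(\Sigma,\Xi)$, unique up to $(t\Sigma,\Xi/t)$. With $\operatorname{tr}\Xi=1$, this pair is continuously differentiable in $(A,B)$. Input matrices and moments have the same eigenspaces, and their eigenvalues obey Eq. (12).*

Empirical row and column moments automatically have equal traces. They can thus be inverted whenever they are positive definite. For independent data matrices, the law of large numbers makes the resulting estimator strongly consistent.

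## 4. Stability of the Inversion

In Secs. 4.1 and 4.2, we derive lower bounds for $\gamma$, which we extend to finite errors in Sec. 4.3. In Sec. 4.4, we construct unstable examples for all remaining cases. The results are assembled in Sec. 4.5.

### 4.1 Decoupling of Rows and Columns

In Secs. 4.1 to 4.3, we assume $\nu\ge1/2$, hence $\tau>1$. Since $J$ is unchanged when either input matrix is rescaled, we also take $\operatorname{tr}\Sigma=\operatorname{tr}\Xi=1$.

We begin with an inequality valid for every matrix $X$,

$$
\operatorname{tr}P^2(XX^\dagger)^\nu+\operatorname{tr}Q^2(X^\dagger X)^\nu\le2\phi''+2\|PXQ\|_p\|X\|_p^{p-1}. \tag{14}
$$

To prove it, put $t_i=s_i^{p-1}$ for $s_i>0$ and $t_i=0$ otherwise, and let $Z=\sum_it_iu_iv_i^\dagger$. Then $\operatorname{tr}PXQZ^\dagger=\sum_{i,j}t_is_jP_{ij}Q_{ij}$. Adding twice this trace to the left hand side of Eq. (14) gives

$$
\frac14\sum_{i,j}\Big((s_i+s_j)(t_i+t_j)(P_{ij}+Q_{ij})^2+(s_i-s_j)(t_i-t_j)(P_{ij}-Q_{ij})^2\Big).
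$$

We compare this with Eq. (9) term by term. By symmetry and homogeneity, it suffices to take $s_i=1$ and $s_j=s<1$, the case $s=1$ following by continuity. As $p\ge1$, we have $s^p\le t_j\le1$ and

$$
1+t_j\le2\frac{1-s^p}{1-s}=2\Lambda_{ij}(1+s),\qquad 1-t_j\le2\frac{1-s^p}{1+s}=2\Lambda_{ij}(1-s).
$$

The sum is therefore at most $2\phi''$. Hölder's inequality for Schatten norms gives $|\operatorname{tr}PXQZ^\dagger|\le\|PXQ\|_p\|X\|_p^{p-1}$, which proves Eq. (14).

To average the last term, let $\Phi$ be the supremum of $F$ over positive semidefinite input matrices of unit trace. For $\nu\ge1$, Jensen's inequality gives

$$
F\le\Big\langle\Big(\sum_{k,n}\sigma_k\theta_nY_{kn}^2\Big)^\nu\Big\rangle\le\langle|Y_{11}|^p\rangle\le C .
$$

For $\nu<1$, the function $F$ is concave and orthogonally invariant in each input matrix. It is thus maximal at $\Sigma=1_K/K$, $\Xi=1_N/N$. Separating the largest singular value, we obtain

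$$
\Phi\le\langle\rho^p\rangle+E_{KN},\qquad E_{KN}=\frac1{(KN)^\nu}\Big\langle\sum_{i\ge2}s_i(Y)^p\Big\rangle . \tag{15}
$$

In the Appendix we show $E_{KN}\le C\sum_{i=2}^ri^{-p}$ for the algebraic model. In that model, therefore,

$$
\Phi\le C\quad\text{for }\nu>1/2,\qquad \Phi\le C\log r\quad\text{for }\nu=1/2 . \tag{16}
$$

In the Gaussian model, $\Phi$ is finite for each $K,N$.

We now introduce

$$
d^2(z)=\sum_{k,n}\sigma_k\theta_n(x_k+y_n)^2 .
$$

Shifting $z$ along $z_-$ changes neither $d$ nor $H$, and allows us to arrange $\sum_k\sigma_kx_k=\sum_n\theta_ny_n$. Then $d^2\ge\operatorname{tr}P^2\Sigma+\operatorname{tr}Q^2\Xi$. Up to signs of rows and columns, $PXQ$ is the data matrix for the inputs $P^2\Sigma$ and $Q^2\Xi$. Hence $\langle\|PXQ\|_p^p\rangle\le\Phi(d^2/2)^p$. Averaging Eq. (14) with Hölder's inequality yields

$$
\min_t\|z-tz_-\|_m^2\le2H(z)+\Phi\,d^2(z). \tag{17}
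$$

### 4.2 Rank-One Component and Lower Bounds

We next bound $H$ from below by $d^2$. Fix $z$ with $d=d(z)>0$. Suppose that $X=X_0+X_1$ with $X_0$ of rank one, and split $\Delta=\Delta_0+\Delta_1$ accordingly. Suppose further that, for some $R\ge1$ and $\eta=1/(10R^3)$,

$$
\frac1R\le\|X_0\|_2\le R,\qquad \frac dR\le\|\Delta_0\|_2\le Rd,\qquad \|X_1\|_2\le\eta,\qquad \|\Delta_1\|_2\le\eta d . \tag{18}
$$

We claim that $\phi''\ge c'd^2$, with $c'>0$ depending only on $R$ and $\nu$.

Consider the quantity

$$
\mathcal N^2=\|X^\dagger\Delta\|_2^2+\|\Delta X^\dagger\|_2^2=\sum_{i,j}(s_i^2+s_j^2)\Delta_{ij}^2 .
$$

In the singular bases of $X_0$, only the first row and column of $\Delta_0$ are nonzero. The pair $X_0,\Delta_0$ therefore has $\mathcal N\ge\|X_0\|_2\|\Delta_0\|_2\ge d/R^2$. The triangle inequality gives, for the pair $X,\Delta$,

$$
\mathcal N\ge\frac d{R^2}-\sqrt2\,(2R\eta+\eta^2)\,d\ge\frac d{2R^2}.
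$$

Since $\|\Delta\|_2\le2Rd$, the terms with $s_i^2+s_j^2\le1/(32R^6)$ contribute at most half of $\mathcal N^2$. In the other terms, $\max(s_i,s_j)$ lies between $1/(8R^3)$ and $2R$. By Eq. (8), $\Lambda_{ij}/(s_i^2+s_j^2)$ is bounded below there, which proves the claim.

In the algebraic model, Eq. (2) gives

$$
\chi X=X_0+\chi X',\qquad X_0=\Sigma^{1/2}g\xi^\dagger\Xi^{1/2},\qquad X'=\Sigma^{1/2}Y_{\tau+1}\Xi^{1/2}.
$$

Put $\Delta'=PX'+X'Q$. Both $\|X_0\|_2^2$ and $\|\Delta_0\|_2^2/d^2$ are convex combinations of the variables $(g_k\xi_n)^2$. Both $\|X'\|_2^2$ and $\|\Delta'\|_2^2/d^2$ are convex combinations of the squared elements of $Y_{\tau+1}$. All four have the mean $1/(\tau-1)$. By Jensen's inequality, the moments of order $-1/4$ of the first two are at most $\langle|g_1\xi_1|^{-1/2}\rangle<\infty$.

Markov's inequality now provides an $R\ge1$, depending only on $\tau$, such that with probability at least $1/2$ all four variables are at most $R^2$ and the first two are at least $R^{-2}$. Independently, $\chi\le\eta/R$ holds with a positive probability depending only on $\tau$. On the joint event, $\chi X$ satisfies Eq. (18). Since $\phi''$ is homogeneous of degree $p$ in $X$ and $\chi\le1$ on this event, we arrive at

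$$
H(z)\ge c\,d^2(z). \tag{19}
$$

In the Gaussian model, we use the event that all elements of $Y$ differ from one by at most $1/10$. Then Eq. (18) holds with $R=1$, where $X_0$ comes from the matrix of ones. This gives Eq. (19) with a constant that also depends on $K$ and $N$.

Combining Eqs. (10), (17) and (19), we find

$$
\gamma_{KN}\ge\frac1{2+\Phi/c}\qquad\text{for }\nu\ge1/2 . \tag{20}
$$

### 4.3 From Infinitesimal to Finite Errors

Consider the algebraic model with $\nu>1/2$. We have shown $\gamma\ge c$ and $F\le C$. Equations (11) and (19), applied to coordinate vectors, also give $a_k\ge c\sigma_k$ and $b_n\ge c\theta_n$.

By Theorem 1, the map

$$
(\hat\Sigma^{1/2},\hat\Xi^{1/2})\mapsto(\hat A^{1/2},\hat B^{1/2})
$$

is a $C^1$ diffeomorphism between products of the positive definite parts of two unit spheres. We show that its differential multiplies lengths by at least $c$. It suffices to do so at diagonal points with distinct eigenvalues.

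A diagonal variation $z$ that preserves both traces has the squared length $d^2(z)/4$. It changes $\log(m/F)$ by $Jz'$, where $z'=z-tz_+$ for a suitable $t$, because $Jz_+=pz_+$. The squared length of its image is

$$
\frac{\|Jz'\|_m^2}{4F}\ge\frac{\gamma H(z')}{4F}\ge c\,d^2(z')=c\left(d^2(z)+4t^2\right)\ge c\,d^2(z).
$$

For an infinitesimal rotation of $\Sigma$ in the $(k,l)$ plane with $\sigma_k>\sigma_l$, lengths are multiplied by

$$
\frac{\sqrt{a_k/F}-\sqrt{a_l/F}}{\sqrt{\sigma_k}-\sqrt{\sigma_l}}\ge\alpha\sqrt{\frac{a_k}{F\sigma_k}}\ge c ,
$$

as in Eq. (13). Rotations of $\Xi$ behave in the same way. The diagonal variations and the individual rotations span mutually orthogonal subspaces, and so do their images. The differential of the inverse map is thus bounded by $C$.

Finally, we join two pairs of normalized moments by great circle arcs. These arcs consist of positive definite matrices and are at most $\pi/2$ times as long as their chords. Integrating along them yields

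$$
\kappa_{KN}\le C . \tag{21}
$$

### 4.4 One-Factor Input Matrices and Upper Bounds

We now choose both input matrices of the form $\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ with $0<\epsilon\le1$, and put $\delta=\epsilon\max(K,N)$.

**Orders $\nu<1$ in both models.** Assume $\delta\le1$, and fix $\beta$ with $\nu\le\beta\le1$ and $\beta<\nu+1/2$. The constants may now depend on $\beta$. We use the test vector $z_0=(e_1,-e_1)$, where $e_1$ is the first basis vector.

Let $\tilde X$ be $X$ with its $(1,1)$ element set to zero, and let $\zeta=\min(1,\|\tilde X\|^2/s_1^2)$. From $s_1(1-P)u_1=(1-P)\tilde Xv_1$ we obtain $0\le1-P_{11}\le\zeta$. Similarly, $0\le1+Q_{11}\le\zeta$. Since $\sum P_{ij}^2=\sum Q_{ij}^2=1$, the terms with $(i,j)\ne(1,1)$ in Eq. (9) sum to at most

$$
2s_1^p\left(1-P_{11}^2+1-Q_{11}^2\right)\le8s_1^p\zeta .
$$

The remaining term is $\nu s_1^p(P_{11}+Q_{11})^2\le s_1^p\zeta$. Using $\zeta\le\zeta^\beta$ and $s_1\ge|Y_{11}|$, we get

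$$
\phi''\le9\,|Y_{11}|^{p-2\beta}\,\|\tilde X\|_2^{2\beta}.
$$

Here $-1<p-2\beta\le0$, and $\|\tilde X\|_2^2$ is a combination of the $Y_{kn}^2$ with nonnegative weights summing to at most $3\delta$.

We average at fixed singular values of $Y$. Apply Hölder's inequality with conjugate exponents $q,q'$ such that $q(2\beta-p)<1$ and $\beta q'\ge1$. Equation (3), together with Jensen's inequality for the second factor, bounds the result by $C\delta^\beta\rho^p$. Hence

$$
H(z_0)\le C\delta^\beta . \tag{22}
$$

For the denominator in Eq. (10), we observe that $(W^\nu)_{11}\ge Y_{11}^2\|X\|_2^{p-2}$. Hölder's inequality gives $\langle|Y_{11}|^p\rangle\le a_1^\nu\langle\|X\|_2^p\rangle^{1-\nu}$. By Jensen's inequality at fixed singular values, $\langle\|X\|_2^p\rangle\le4^\nu\langle\rho^p\rangle\le C$. Thus $a_1\ge c$.

Furthermore, $(W^\nu)_{11}\le s_1^p$ and $s_i(X)\ge\epsilon s_i(Y)$ imply $\sum_{k\ge2}a_k\ge\epsilon^p(KN)^\nu E_{KN}$. The denominator is at least $\frac12\min(a_1,\sum_{k\ge2}a_k)$, and therefore

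$$
\gamma\le\frac{C\delta^\beta}{\min\left(1,\epsilon^p(KN)^\nu E_{KN}\right)} . \tag{23}
$$

For $\nu<1/2$, we can choose $\beta>p$. Letting $\epsilon\to0$ shows that $\gamma_{KN}=0$ in all dimensions.

For $K=N$ large, the Appendix gives

$$
E_{NN}\ge c\log N\quad(\text{algebraic},\ \nu\le1/2),\qquad E_{NN}\ge cN^{1-\nu}\quad(\text{Gaussian},\ \nu<1). \tag{24}
$$

In these cases we take $\delta=E_{NN}^{-1/p}$, which tends to zero, and obtain $\gamma\le C\delta^\beta$.

**Orders $\nu>1$ in the Gaussian model.** Take $K=N$ and $\delta=N^{(\nu-1)/(2\nu)}$. We use the test vector $z_1=(x,x)$ with $x=(1,-1,\dots,-1)$. Then $\Delta$ is block diagonal, with the blocks $2Y_{11}$ and $-2\epsilon G$, where $G$ is standard Gaussian of size $N-1$. The standard estimate $\langle\|G\|^p\rangle\le CN^\nu$ gives

$$
\langle\|\Delta\|_p^p\rangle\le C\left(1+\epsilon^pN^{1+\nu}\right)\le C .
$$

By Eq. (8) and Hölder's inequality,

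$$
\phi''\le\nu\sum_{i,j}\left(s_i^{p-2}+s_j^{p-2}\right)\Delta_{ij}^2\le2\nu\|X\|_p^{p-2}\|\Delta\|_p^2 .
$$

Hence $H(z_1)\le CF^{1-1/\nu}$. Jensen's inequality for the first row of $X$ gives $F\ge(\operatorname{tr}\Xi)^\nu\ge\delta^\nu$. Since $X$ and $X^\dagger$ have the same law here, $a=b$, and $z_1$ is orthogonal to $z_-$. With $\|z_1\|_m^2=2F$, we obtain

$$
\gamma\le\frac{H(z_1)}{\|z_1\|_m^2}\le\frac C\delta . \tag{25}
$$

**Finite errors.** The examples with $K=N$ also force $\kappa_{NN}\to\infty$. Put $\delta_*=\min(\delta,1/\delta)$, which tends to zero. For $\nu<1$ choose $\beta>1/2$, and for $\nu>1$ set $\beta=1$.

By permutation symmetry, $J$ preserves the four-dimensional space of vectors $(x,y)$ with $x_2=\dots=x_N$ and $y_2=\dots=y_N$. It also commutes with the exchange of $x$ and $y$. This space thus splits into two invariant planes, spanned by $z_0,z_-$ and by $z_1,z_+$.

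It follows that the component $z$ of the test vector orthogonal to both $z_\pm$ is an eigenvector of $J$. For large $N$, its eigenvalue is at most $C\delta_*^\beta$. For $z_0$, this is the quotient estimated in Eq. (23). For $z_1$, the quotient (25) is a convex combination of the eigenvalue and $p$, and is eventually smaller than $p$.

The entries of $z$ have modulus at most two, and $|x_1-x_2|\ge1$. Moving along $z$ leaves $F$ unchanged to first order. In the Hellinger distance, the moments therefore move with a speed of at most $C\delta_*^\beta$. The speed of the input matrices is at least $\frac12\sqrt{\hat\Sigma_{11}(1-\hat\Sigma_{11})}\ge c\,\delta_*^{1/2}$. Consequently,

$$
\kappa_{NN}\ge c\,\delta_*^{1/2-\beta}\longrightarrow\infty . \tag{26}
$$

### 4.5 Results

The Gaussian model at $\nu=1$ has $A=\Sigma\operatorname{tr}\Xi$ and $B=\Xi\operatorname{tr}\Sigma$, so that $\gamma_{KN}=\kappa_{KN}=1$. All other cases are covered by Eqs. (16), (20), (21) and (23) to (26). We obtain the following classification.

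**Theorem 2.** *Let $K,N\ge2$ and $\nu>0$. In the algebraic model, let $\tau>2\nu$ be fixed.*

*(a) In both models and for all such $K,N$, we have $\gamma_{KN}>0$ if and only if $\nu\ge1/2$.*

*(b) In the algebraic model,*

$$
\inf_{K,N}\gamma_{KN}>0\iff\sup_{K,N}\kappa_{KN}<\infty\iff\nu>\frac12 .
$$

*At $\nu=1/2$, we have $\gamma_{KN}\ge c/\log\min(K,N)$, and $\gamma_{NN}=(\log N)^{-1+o(1)}$ as $N\to\infty$.*

*(c) In the Gaussian model,*

$$
\inf_{K,N}\gamma_{KN}>0\iff\sup_{K,N}\kappa_{KN}<\infty\iff\nu=1 .
$$

*For $\nu>1/2$, we have $\gamma_{NN}\le CN^{-|\nu-1|/(2\nu)}$.*

The difference between (b) and (c) can be seen in the second moment (5). In the variables $h$, every monomial there is convex and has a positive coefficient. The term $\operatorname{tr}^2\Sigma\operatorname{tr}^2\Xi$ alone has a Hessian form of at least $2d^2$ at unit traces, which gives Eq. (19). This is precisely the term that drops out in the Gaussian limit.

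Heavy tails by themselves do not produce the stability. The multivariate Student model, which depends on a trace instead of a determinant, is a Gaussian matrix multiplied by an independent scalar. Its finite matrix moments are constant multiples of the Gaussian ones, so part (c) applies to it.

## 5. Conclusions

For known tail exponent, the row and column moments of any single positive order at which they are finite parameterize the doubly correlated algebraic Wishart model. Positive definiteness and equal traces are the only constraints on them.

The order matters for stability. An order with dimension-independent stability exists exactly when $\tau>1$, and then every $\nu$ between $1/2$ and $\tau/2$ qualifies. This includes the range $1<\tau\le2$, in which the covariance matrices do not exist. The determinant enters twice: it supplies a rank-one component that couples all rows to all columns, and it makes the normalized singular values decay fast enough to be summable at these orders.

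Our bounds describe how errors in the moments propagate to the input matrices. They do not estimate the sampling error of the moments themselves. We also do not claim that the exponent in Theorem 2(c) is optimal.

## Appendix. Matrix Elements and Singular Values

**Derivation of Eq. (2).** Let $T$ be a standard Wishart matrix of size $N+1$ with $\tau+N$ degrees of freedom. Partition it into the $N\times N$ block $T_{11}$, the column $T_{12}$ and the scalar $T_{22}$. We use the block factorization of the Wishart density [20, Theorem 3.2.10], which also underlies the recursion in Ref. [4]:

- $T_{11}$ is distributed as $S_{\tau+1}$.
- Given $T_{11}$, the vector $\xi=T_{11}^{-1}T_{12}$ is centered Gaussian with covariance $T_{11}^{-1}$.
- $\chi^2=T_{22}-T_{12}^\dagger T_{11}^{-1}T_{12}$ is an independent $\chi_\tau^2$ variable.
- $T_{11}-T_{12}T_{12}^\dagger/T_{22}$ is distributed as $S_\tau$.

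Inverting the last matrix gives the coupling

$$
S_\tau^{-1}=S_{\tau+1}^{-1}+\frac{\xi\xi^\dagger}{\chi^2}. \tag{A.1}
$$

Given $S_\tau$, the rows of $Y_\tau$ are independent centered Gaussian vectors with covariance $S_\tau^{-1}$. This proves Eq. (2). Rank-one terms of this kind are familiar from Aldous' representation of rotation invariant arrays [21].

**Derivation of Eq. (3).** At fixed singular values, $Y_{kn}$ is distributed as $u^\dagger Dv$. Here $D$ is the rectangular diagonal matrix of singular values, and $u,v$ are independent uniform unit vectors. The mean square is $\rho^2$, so Jensen's inequality gives one of the two bounds with constant one.

For the other, let $g,g'$ be independent standard Gaussian vectors of dimensions $K,N$, and put $\mu_q=\langle|g_1|^q\rangle$. Then

$$
\langle|g|^q\rangle\langle|g'|^q\rangle\langle|u^\dagger Dv|^q\rangle=\langle|g^\dagger Dg'|^q\rangle=\mu_q\Big\langle\Big(\sum_is_i(Y)^2g_i^2\Big)^{q/2}\Big\rangle .
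$$

If $t^{q/2}$ is convex, the right hand side is at most $\mu_q^2\|Y\|_2^q$, while $\langle|g|^q\rangle\langle|g'|^q\rangle\ge(KN)^{q/2}$. If it is concave, these inequalities are reversed. In either case the conditional moment lies between $\rho^q$ and $\mu_q^2\rho^q$.

**Upper bound for $E_{KN}$.** Let $\tau>1$ and $\nu<1$. By Eq. (2), $s_{i+1}(Y_\tau)$ is stochastically smaller than $s_i(Y_{\tau+1})$. Iterating $j$ times, we find

$$
\frac{\langle s_{2j}(Y_\tau)^2\rangle}{KN}\le\frac{\langle s_j(Y_{\tau+j})^2\rangle}{KN}\le\frac{\langle\|Y_{\tau+j}\|_2^2\rangle}{jKN}=\frac1{j(\tau+j-2)}\le\frac C{j^2}.
$$

Monotonicity in the index and Jensen's inequality give $\langle s_i(Y_\tau)^p\rangle\le C(KN)^\nu i^{-p}$ for $i\ge2$. Summation yields the bound used in Eq. (16).

**Derivation of Eq. (24).** Let $K=N$, $\nu<1$ and $V=YY^\dagger$. Since $s_1(Y)\le N\rho$, we have

$$
E_{NN}\ge N^{-p}\langle\operatorname{tr}V^\nu\rangle-C .
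$$

In the Gaussian model, $\langle\operatorname{tr}V\rangle=N^2$ and $\langle\operatorname{tr}V^2\rangle\le3N^3$. Hölder's inequality gives

$$
\langle\operatorname{tr}V^\nu\rangle\ge\frac{\langle\operatorname{tr}V\rangle^{2-\nu}}{\langle\operatorname{tr}V^2\rangle^{1-\nu}}\ge cN^{1+\nu},
$$

which proves the second estimate in Eq. (24).

In the algebraic model, define $\mathcal C_\tau(t)=\langle\operatorname{tr}V(t+V)^{-1}\rangle$. As $V=GS_\tau^{-1}G^\dagger$, Eq. (A.1) implies $\mathcal C_\tau\ge\mathcal C_{\tau'}$ whenever $\tau'-\tau$ is a nonnegative integer. For $8\le\tau'\le N$, the first two moments in Sec. 2.2, taken at the exponent $\tau'$, give

$$
\langle\operatorname{tr}V\rangle\ge\frac{N^2}{\tau'},\qquad\langle\operatorname{tr}V^2\rangle\le\frac{13N^4}{\tau'^3}.
$$

From $V(t+V)^{-1}\ge V/t-V^2/t^2$ we obtain $\mathcal C_\tau(26N^2/\tau'^2)\ge\tau'/52$. The function $\mathcal C_\tau$ is decreasing, and the available $\tau'$ have unit spacing. Therefore $\mathcal C_\tau(t)\ge cN/\sqrt t$ for $26\le t\le cN^2$. For $\nu\le1/2$ and large $N$, it follows that

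$$
\langle\operatorname{tr}V^\nu\rangle=\frac{\sin\pi\nu}\pi\int_0^\infty t^{\nu-1}\mathcal C_\tau(t)\,dt\ge cN\int_{26}^{cN^2}t^{\nu-3/2}\,dt\ge cN^p\log N .
$$

This proves the first estimate in Eq. (24).
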